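\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\renewcommand{\abstractname}{Summary}

\newcommand{\vbf}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathsf{T}}
\newcommand{\wavg}{\omega_{\rm avg}}
\newcommand{\wmin}{\omega_{\rm min}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Wigner's Semicircle Law\\
for Sparse Weighted Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sakumoto and Aida stated a semicircle law for the normalized Laplacian
matrix of a random network with given expected degrees $\omega_i$ and
independent link weights distributed as $W\in(0,1]$, under the degree
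condition $\wmin^2\gg\wavg/\E[W^2]$. We give a short proof that counts no
walks and uses no resolvents. It rests on one inequality, which says that the
creation part of the centered and rescaled adjacency matrix is almost an
isometry. We assume the sparsity condition
$\wavg\E[W]^2/\E[W^2]=o(n)$, which is implicit in the original argument, and we
show that the law is false whenever this condition fails. If the degree
condition holds with an extra factor $\log n$, the same inequality shows that
the spectral radius is asymptotic to the radius of the semicircle.
\end{abstract}

\section{Introduction}

The eigenvalues of the normalized Laplacian matrix govern diffusion on a
weighted network. Computing them requires every link weight, and for a large
network these are seldom known. Random matrix theory replaces the missing data
by a few statistics.

For unweighted random networks with given expected degrees, Chung, Lu and
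Vu~\cite{CLV} obtained a version of Wigner's semicircle law~\cite{Wigner}.
Sakumoto and Aida~\cite{SA} extended it to weighted networks. Both arguments
encode and count closed walks, after replacing the degrees by their
expectations. In the unweighted case, Chen, Chen and Zhu~\cite{CCZ} justified
this replacement. Their method is a Hilbert--Schmidt comparison, which takes
the law of the simplified matrix from earlier work. Complete graphs with random
weights were treated by Bordenave, Caputo and Chafa\"\i~\cite{BCC}. The usual
alternative to counting walks is the Stieltjes transform method
(see~\cite{Chin,FK}). It combines Schur complements, estimates for quadratic
forms, a comparison with minors and the analysis of a self-consistent equation,
and it needs further work to reach the extreme eigenvalues.

In this paper, we prove the theorem of~\cite{SA} without either method, under
its degree condition and a sparsity condition that we show to be necessary. We
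let the centered and rescaled adjacency matrix act on random vectors, and split
it as $a+a^*+b$. On the relevant vectors, $b$ is small and $a^*a$ is close to
the identity. The relation $a^*a\approx1$ gives the recurrence of the Chebyshev
polynomials, and hence the semicircle. The bound
$\|a\|+\|a^*\|\le2+o(1)$ gives the spectral radius, when the degree condition
holds with an extra factor $\log n$. The random degrees, including zero
degrees, are handled by counting dimensions. Beyond linear algebra and
elementary probability, we quote only the moment convergence theorem and
Chernoff's inequality.

Several of the ideas have earlier sources. The splitting is the quantum
decomposition of a random variable~\cite{HO}, taken here along the Hoeffding
decomposition~\cite{Hoeffding}. The realization of the semicircle distribution
by a shift plus its adjoint is basic in free probability~\cite{VDN}. Creation
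and annihilation operators are used for matrix concentration by Bandeira,
Kunisky, Nizi\'c-Nikolac, Pesenti and Wang~\cite{BKNPW}, and~\cite{TwoSided}
bounds the norm of a random matrix through its action on polynomials in the
entries. Our norm estimate is of this kind, and its consequence for the
centered matrix is known~\cite{BBK}. Sodin~\cite{Sodin} tests the spectrum
against orthogonal polynomials, as we do, and evaluates their traces by
counting non-backtracking walks. Our contribution is the short route from one
inequality, \eqref{eq:key} below, to both assertions of the theorem.

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:law} states and proves
the theorem. Section~\ref{sec:ex} shows by examples that its conditions cannot
be omitted, and Sect.~\ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}

\subsection{Spectral Graph Theory}

Let $G$ be a weighted network on the nodes $1,\dots,n$, with symmetric
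adjacency matrix $\vbf A$ and weighted degrees $d_i=\sum_jA(i,j)$. Put
$\vbf D=\diag(d_i)$ and
\[
  \vbf N=\vbf I-\vbf D^{-1/2}\vbf A\vbf D^{-1/2},
\]
where $d_i^{-1/2}:=0$ if $d_i=0$. We write $\lambda_1\le\dots\le\lambda_n$ for
the eigenvalues of this normalized Laplacian matrix, and
$r=\max_{l\ge2}|1-\lambda_l|$ for the spectral radius. We do not assume that
$G$ is connected.

For a real symmetric matrix $\vbf B$, let $m_{\vbf B}(t)$ be the number of its
eigenvalues greater than $t$. By the min-max principle, $m_{\vbf B}(t)$ is the
largest dimension of a subspace on which $\vbf B-t\vbf I$ is positive definite.

\subsection{Random Matrix Theory}

We use the model of~\cite{SA}. Let $\omega_1,\dots,\omega_n>0$ have average
$\wavg$ and minimum $\wmin$, and assume $\omega_i^2\le n\wavg$ for all $i$.
Independently for each pair $\{i,j\}$, with $i=j$ allowed, a link is present
with probability
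\[
  p_{ij}=\frac{\omega_i\omega_j}{n\wavg},
\]
so that $\sum_jp_{ij}=\omega_i$. The links receive independent weights
distributed as a random variable $W\in(0,1]$. The $\omega_i$ and the
distribution of $W$ may depend on $n$, and all limits are taken as
$n\to\infty$. We write $\mu=\E[W]$ and $\nu=\E[W^2]$, note that
$\mu^2\le\nu\le\mu$, and define
\[
  \tilde r=\frac{2\sqrt\nu}{\mu\sqrt{\wavg}},\qquad
  \eps=\sqrt{\frac{\wavg}{\nu\,\wmin^2}},\qquad
  \kappa=\frac{\mu^2}{\nu}\,\frac{\wavg}{n}.
\]
The \emph{degree condition} $\wmin^2\gg\wavg/\E[W^2]$ is $\eps\to0$. The
\emph{sparsity condition} is $\kappa\to0$. It holds whenever $\wavg=o(n)$.

The semicircle law compares the distribution of $\lambda_2,\dots,\lambda_n$
with the density
\begin{equation}\label{eq:density}
  \frac{2}{\pi\tilde r^2}\sqrt{\tilde r^2-(1-\lambda)^2},
  \qquad |1-\lambda|<\tilde r .
\end{equation}
Since $\tilde r\le2\eps\to0$, the comparison is made in the variable
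$x=2(1-\lambda)/\tilde r$. There \eqref{eq:density} becomes the distribution
$\sigma$ with density $\sqrt{4-x^2}/(2\pi)$ on $[-2,2]$. We put
\[
  F_n(t)=\frac{\#\{l\ge2:\ 2(1-\lambda_l)/\tilde r>t\}}{n-1},
  \qquad F(t)=\sigma\bigl((t,\infty)\bigr).
\]

We use two textbook facts.
\begin{itemize}
\item \emph{Moment convergence.} If every moment of a sequence of probability
measures tends to the corresponding moment of $\sigma$, then the mass of
$(t,\infty)$ tends to $F(t)$ for every $t$. By passing to subsequences, the same
holds for random measures and convergence in probability.
\item \emph{Chernoff's inequality.} If $S$ is a sum of independent
$[0,1]$-valued random variables and $0<\delta<1$, then
$\PP[\,|S-\E S|>\delta\,\E S\,]\le2\exp(-\delta^2\,\E S/3)$.
\end{itemize}

\section{Wigner's Semicircle Law of Weighted Network $G$}\label{sec:law}

\begin{theorem}
Assume the degree condition $\eps\to0$ and the sparsity condition $\kappa\to0$.
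\begin{enumerate}
\item[\rm(a)] The eigenvalues of $\vbf N$ follow the semicircle
distribution~\eqref{eq:density}: for every real $t$, $F_n(t)\to F(t)$ in
probability, and hence $\E F_n(t)\to F(t)$.
\item[\rm(b)] If moreover $\eps^2\log n\to0$, then $r/\tilde r\to1$ in
probability.
\end{enumerate}
\end{theorem}

\begin{remark}
The law stated in~\cite{SA} is $\E F_n\to F$. Sparsity is not listed there, but
it is used when the terms containing $p_{ij}$ are dropped from the variances
\cite[Eq.~(51)]{SA}. The same omission in~\cite{CLV} was noticed
in~\cite[Remark~4]{CCZ}. Section~\ref{sec:ex} shows that, under the degree
condition, $\E F_n\to F$ forces $\kappa\to0$. Thus (a) covers every case in
which the stated law is true.

The statement in~\cite{SA} also describes $\tilde r$ as the limit of $r$, and
its proof interprets the degree condition as $\eps^{-2}=\Omega((\log n)^6)$
\cite[Eq.~(47)]{SA}. Part (b) needs less than this. With $\eps\to0$ alone in
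place of $\eps^2\log n\to0$, it is false (Sect.~\ref{sec:ex}).
\end{remark}

\begin{proof}
Define $\vbf X$ by $X(i,j)=A(i,j)/\sqrt{n\nu p_{ij}}$. Then
$0\le X(i,j)\le\eps$ and $\E[X(i,j)^2]=1/n$. The matrix $\E\vbf X$ has entries
$\mu\sqrt{p_{ij}/(n\nu)}$, so it is positive semidefinite of rank one. Let
$\vbf H=\vbf X-\E\vbf X$. Its entries $h_{ij}$ have variances
$s_{ij}=(1-\mu^2p_{ij}/\nu)/n$, and
\begin{equation}\label{eq:entries}
  |h_{ij}|\le\eps,\qquad s_{ij}\le\frac1n,\qquad
  \sum_js_{ij}=1-\frac{\mu^2\omega_i}{\nu n}\in[\,1-\sqrt\kappa,\,1\,].
\end{equation}
The last bound uses $\mu^2\le\nu$ and $\omega_i^2\le n\wavg$.

\medskip\noindent\emph{Step 1: Splitting $\vbf H$.}
We work with square-integrable real functions of $\vbf A$, with inner product
$\langle g,g'\rangle=\E[gg']$, and with vectors $f=(f_1,\dots,f_n)$ of such
functions, with $\|f\|^2=\sum_i\E[f_i^2]$. For a pair $e=\{i,j\}$, let $P_e$
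take the expectation over the single variable $A(i,j)$, and let $Q_e=1-P_e$.
These are commuting orthogonal projections, and they act on vectors
coordinatewise. Hence the space of vectors is the orthogonal sum, over all sets
$T$ of pairs, of the ranges $\cL_T$ of
$\prod_{e\in T}Q_e\prod_{e\notin T}P_e$. Let
$\cL_k=\bigoplus_{|T|\le k}\cL_T$. The space $\cL_0$ consists of the
deterministic vectors. Since $\sum_eQ_e$ equals $|T|$ on $\cL_T$,
\begin{equation}\label{eq:level}
  \sum_e\|Q_ef\|^2\le k\|f\|^2\qquad(f\in\cL_k).
\end{equation}

Regard $h_e$ as a multiplication operator. As $P_eh_eP_e=0$, we have
\[
  h_e=a_e+a_e^*+b_e,\qquad a_e:=Q_eh_eP_e=h_eP_e,\qquad b_e:=Q_eh_eQ_e .
\]
Here $a_e^*a_e=s_eP_e$, so $\|a_e\|\le n^{-1/2}$, and $\|b_e\|\le\eps$. By
independence, operators belonging to different pairs commute. With
$(af)_i=\sum_ja_{ij}f_j$ and $(bf)_i=\sum_jb_{ij}f_j$, multiplication by
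$\vbf H$ becomes
\[
  \vbf H=a+a^*+b .
\]
On $\cL_T$, the operator $a_e$ vanishes if $e\in T$, and otherwise adds $e$ to
$T$. The operators $a_e^*$ and $b_e$ vanish if $e\notin T$. Otherwise $a_e^*$
removes $e$ from $T$, and $b_e$ leaves $T$ unchanged. So
$a\cL_k\subset\cL_{k+1}$, $a^*\cL_{k+1}\subset\cL_k$, and $a^*=b=0$ on $\cL_0$.
The operator $b$ preserves each $\cL_T$, and at most $2|T|$ of its entries
$b_{ij}$ are nonzero there. The Cauchy--Schwarz inequality in each row, and the
orthogonality of the $\cL_T$, give
\begin{equation}\label{eq:b}
  \|bf\|\le\eps\sqrt{2k}\,\|f\|\qquad(f\in\cL_k).
\end{equation}

\medskip\noindent\emph{Step 2: $a$ is almost an isometry.}
We expand $\|(af)_i\|^2=\sum_{j,l}\langle a_{ij}f_j,a_{il}f_l\rangle$. The terms
are
\[
  \langle a_{ij}f_j,a_{il}f_l\rangle=
  \begin{cases}
    s_{ij}\|f_j\|^2-s_{ij}\|Q_{ij}f_j\|^2 & \text{if } j=l,\\[2pt]
    \langle a_{ij}Q_{il}f_j,\ a_{il}Q_{ij}f_l\rangle & \text{if } j\ne l.
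  \end{cases}
\]
The first case is $a_e^*a_e=s_e(1-Q_e)$. For the second, write $a_e=Q_ea_e$ in
both factors and move each $Q_e$ to the other factor. Apart from the main terms
$s_{ij}\|f_j\|^2$, the contribution of $(j,l)$ is therefore at most
\[
  \frac1n\|Q_{il}f_j\|\,\|Q_{ij}f_l\|
  \le\frac1{2n}\bigl(\|Q_{il}f_j\|^2+\|Q_{ij}f_l\|^2\bigr)
\]
in absolute value. Summing over $j$ and $l$, we obtain the key inequality
\begin{equation}\label{eq:key}
  \Bigl|\,\|(af)_i\|^2-\sum_js_{ij}\|f_j\|^2\Bigr|
  \le\frac1n\sum_l\|Q_{il}f\|^2 .
\end{equation}
Now let $f\in\cL_k$, and use \eqref{eq:entries} and \eqref{eq:level}. For one
row $i$, and for the sum over all rows, \eqref{eq:key} gives
\begin{gather}
  \|(af)_i\|^2\le\frac{k+1}{n}\|f\|^2,\label{eq:row}\\
  \Bigl(1-\sqrt\kappa-\frac{2k}n\Bigr)\|f\|^2\le\|af\|^2
  \le\Bigl(1+\frac{2k}n\Bigr)\|f\|^2.\label{eq:iso}
\end{gather}
The operator $a^*a-1$ is self-adjoint and preserves $\cL_k$, and
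$a^*:\cL_{k+1}\to\cL_k$ has the same norm as $a:\cL_k\to\cL_{k+1}$. Hence
\eqref{eq:iso} and \eqref{eq:b} show that, for $f\in\cL_k$,
\begin{gather}
  \|(a^*a-1)f\|\le\bigl(\sqrt\kappa+2k/n\bigr)\|f\|,\label{eq:aa}\\
  \|\vbf Hf\|\le c_k\|f\|,\qquad c_k:=2\sqrt{1+2k/n}+\eps\sqrt{2k}.
  \label{eq:H}
\end{gather}

\medskip\noindent\emph{Step 3: The semicircle.}
Define the Chebyshev polynomials by $U_0=1$, $U_1=x$ and
$U_{k+1}=xU_k-U_{k-1}$. Since $U_k(2\cos\theta)=\sin((k+1)\theta)/\sin\theta$,
\[
  \int U_k\,{\rm d}\sigma
  =\frac2\pi\int_0^\pi\sin((k+1)\theta)\sin\theta\,{\rm d}\theta=0
  \qquad(k\ge1).
\]
Let $u\in\cL_0$ be the $i$-th standard basis vector, and put
$R_k=U_k(\vbf H)u-a^ku\in\cL_k$. Then $R_0=R_1=0$, and for $k\ge1$,
\[
  R_{k+1}=\vbf HR_k-R_{k-1}+(a^*a-1)a^{k-1}u+b\,a^ku .
\]
For fixed $k$, $\|a^ku\|$ is bounded by \eqref{eq:iso}, so the last two terms
tend to $0$ by \eqref{eq:aa} and \eqref{eq:b}. By \eqref{eq:H} and induction,
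$\|R_k\|\to0$ for each $k$, uniformly in $i$. For $k\ge1$, \eqref{eq:row} with
$f=a^{k-1}u$ now shows that the diagonal entry
\[
  U_k(\vbf H)(i,i)=(a^ku)_i+(R_k)_i
\]
tends to $0$ in $L^2$, uniformly in $i$. Thus
$n^{-1}\Tr U_k(\vbf H)\to\int U_k\,{\rm d}\sigma$ in probability for all
$k\ge0$. The $U_k$ span the polynomials, so moment convergence gives
\begin{equation}\label{eq:scH}
  m_{\vbf H}(t)/n\to F(t)\quad\text{in probability, for every }t.
\end{equation}

\medskip\noindent\emph{Step 4: The random degrees.}
Let $\vbf\Delta=\diag(d_i/(\mu\omega_i))$, with zero diagonal entries replaced
by $1$. The row of $\vbf X$ at an isolated node is zero, so
\[
  \vbf M:=\frac2{\tilde r}(\vbf I-\vbf N)
  =\vbf\Delta^{-1/2}\vbf X\vbf\Delta^{-1/2}.
\]
Hence $m_{\vbf M}(t)$ is the largest dimension of a subspace on which
$\vbf X-t\vbf\Delta$ is positive definite.

Fix $0<\delta<1$, and let $\beta$ be the number of nodes with
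$|d_i-\mu\omega_i|>\delta\mu\omega_i$. Since
$\E d_i=\mu\omega_i\ge\nu\wmin\ge\eps^{-2}$, Chernoff's inequality gives
\begin{equation}\label{eq:beta}
  \E\beta\le2n\exp\bigl(-\delta^2/(3\eps^2)\bigr)=o(n).
\end{equation}
The vectors $v\in\mathbb R^n$ that vanish at these nodes form a subspace of
codimension $\beta$, on which $|v^\T\vbf\Delta v-v^\T v|\le\delta\,v^\T v$.
Also $v^\T\vbf Xv\ge v^\T\vbf Hv$ for all $v$, with equality on a hyperplane.
Intersecting with the first subspace for the lower bound, and with both for the
upper bound, we get
\begin{equation}\label{eq:count}
  m_{\vbf H}(t+\delta|t|)-\beta\ \le\ m_{\vbf M}(t)\ \le\
  m_{\vbf H}(t-\delta|t|)+\beta+1 .
\end{equation}
As $F$ is continuous and $\delta$ is arbitrary,
\eqref{eq:scH}--\eqref{eq:count} yield $m_{\vbf M}(t)/n\to F(t)$ in
probability. Finally, $|F_n(t)-m_{\vbf M}(t)/n|\le1/n$. This proves (a).

\medskip\noindent\emph{Step 5: The spectral radius.}
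Assume $\eps^2\log n\to0$, and take $k=\lceil\sqrt{\log n}/\eps\rceil$. Then
$k/\log n\to\infty$ and $k/n\le k\eps^2\to0$, so $c_k\to2$. Applying
\eqref{eq:H} $k$ times to each standard basis vector gives
$\E\Tr\vbf H^{2k}\le n\,c_k^{2k}$. By Markov's inequality,
\[
  \PP\bigl[\|\vbf H\|_{\rm op}\ge2+\delta\bigr]
  \le n\Bigl(\frac{c_k}{2+\delta}\Bigr)^{2k}\to0,
\]
where $\|\vbf H\|_{\rm op}$ is the largest absolute value of an eigenvalue of
the matrix $\vbf H$. Moreover, \eqref{eq:beta} now gives $\PP[\beta\ne0]\to0$.
Put $t=(2+\delta)/(1-\delta)$. With probability tending to $1$,
\eqref{eq:count} gives $m_{\vbf M}(t)\le1$ and $m_{\vbf M}(-t)=n$, and so
$2r/\tilde r\le t$. On the other hand, $F(2-\delta)>0$, so (a) gives
$2r/\tilde r>2-\delta$ with probability tending to $1$. Letting $\delta\to0$
proves (b).
\end{proof}

\section{Examples}\label{sec:ex}

This section justifies the two negative claims in the Remark. It is not used in
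the proof of the theorem.

First, take any sequence of networks with $\eps\to0$ and $\kappa\not\to0$, for
example $W=1$ and $\omega_i=n/2$. We show that the law $\E F_n\to F$ fails.
Suppose that it holds. The bounds \eqref{eq:beta} and \eqref{eq:count} do not
use sparsity. Given a real $x$ and $\eta>0$, choose $\delta\in(0,1)$ with
$\delta(|x|+\eta)\le\eta$. Then \eqref{eq:count} gives
\[
  m_{\vbf M}(x+\eta)-\beta-1\le m_{\vbf H}(x)\le m_{\vbf M}(x-\eta)+\beta .
\]
It follows that the mean eigenvalue distribution of $\vbf H$ converges weakly
to $\sigma$. Its second moment is $n^{-1}\sum_{i,j}s_{ij}=1-\kappa$, while that
of $\sigma$ is $1$. Second moments are lower semicontinuous under weak
convergence, so $\liminf(1-\kappa)\ge1$. This contradicts $\kappa\not\to0$.

Second, take $W=1$ and $\omega_i=\frac14\log n$, so that each link has
probability $p=(\log n)/(4n)$. Then $\eps$, $\kappa$ and $\tilde r$ tend to $0$.
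Let $Y$ count the components that consist of two nodes and one link. We have
\[
  \E Y=\binom n2p(1-p)^{2n-2}\sim\frac{\sqrt n\,\log n}{8},\qquad
  \E[Y(Y-1)]\le\frac{(\E Y)^2}{(1-p)^4}.
\]
By Chebyshev's inequality, $Y>0$ with probability tending to $1$. Such a
component gives $\vbf N$ the eigenvalue $2$, so $r/\tilde r\to\infty$ in
probability. Thus (a) holds for these networks, but the conclusion of (b) does
not.

\section{Conclusion and Future Work}\label{sec:con}

Under the degree condition of~\cite{SA}, the semicircle law with radius
$\tilde r$ holds exactly when $\kappa\to0$. If both $\kappa\to0$ and
$\eps^2\log n\to0$, the spectral radius is asymptotic to $\tilde r$ in
probability. Both limits follow from inequality~\eqref{eq:key} and a count of
dimensions.

The proof uses the boundedness of the weights in \eqref{eq:b} and
\eqref{eq:beta}. A natural next step is to replace it by moment conditions, so
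as to treat Pareto weights such as those simulated in~\cite{SA}.

\end{document}
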